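# A Two-Moment Proof of Asymptotic Normality for the Distributed Hill Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributed Hill estimator averages Hill estimators computed on separate machines. Chen, Li and Zhou proved that it is asymptotically normal, with an explicit bias, under a second order condition and growth conditions on the numbers of machines and exceedances. We give a short proof under the same assumptions. Each local estimator is written as its exact Pareto counterpart plus a remainder, and two moments of that remainder suffice. No uniform second order expansion is used, and the only result quoted from regular variation is Potter's first order bound. One argument covers fixed and intermediate numbers of exceedances, with a negative or zero second order parameter. It extends to unequal but bounded numbers of exceedances, where the original variance needs a known correction, and to machines whose tails become proportional sufficiently fast.

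**Keywords:** Extreme value index, Distributed Hill estimator, Oracle property, Potter's bound

## 1 Introduction

When data held on several machines cannot be merged, a parameter can still be estimated by averaging the estimates that the machines compute separately. The average has the oracle property if its rate and limit law are those of the estimator based on the merged data. For tail estimation this is delicate. A machine may contribute only a few extreme observations, and averaging reduces the local variances but leaves the local biases in place.

Let $F$ be a distribution function with tail quantile function $U=(1/(1-F))^{\leftarrow}$. We write $f\in RV(\alpha)$ if $f$ is measurable, is eventually positive or eventually negative, and satisfies $f(tx)/f(t)\to x^\alpha$ as $t\to\infty$ for each $x>0$. Throughout, $U\in RV(\gamma)$ with $\gamma>0$. Equivalently, $F$ lies in a max-domain of attraction with positive extreme value index $\gamma$.

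Suppose that each of $k$ machines holds $m$ of the $n=km$ observations, and let $M_j^{(1)}\ge\dots\ge M_j^{(m)}$ be the ordered data on machine $j$. The estimator of Hill (1975) with $d_j$ exceedance ratios and the distributed Hill estimator are
$$
\hat\gamma_j=\frac1{d_j}\sum_{i=1}^{d_j}\log\frac{M_j^{(i)}}{M_j^{(d_j+1)}},\qquad 
\hat\gamma_{DH}=\frac1k\sum_{j=1}^k\hat\gamma_j .
$$
If $M_j^{(d_j+1)}\le0$, then $\hat\gamma_j$ may be given any value.

The main theorem of Chen et al. (2022a) is the asymptotic normality of $\hat\gamma_{DH}$ under a second order condition with rate function $A$ and parameter $\rho\le0$. For equal $d_j=d$, their proof expands every order statistic involved around the deterministic level $m/d$. This requires the uniform second order inequality of Drees (1998), with a modified rate function, and error terms that are uniform over machines. The expansion leads to three sums, which are treated by the central limit theorem, laws of large numbers for triangular arrays and Stirling's formula. The cases $\rho=0$ and $d\to\infty$ each need a further pass.

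We prove the theorem without that expansion. Outside an event of vanishing probability, we have the identity
$$
\hat\gamma_j=\gamma S_j+A(m/d)R_j,\qquad j=1,\dots,k,
$$
where $S_j$ is a mean of $d$ standard exponential variables. The $R_j$ are independent, so by Chebyshev's inequality it is enough to find $\mathbb ER_1$ up to $o(1)$ and to bound $\mathbb ER_1^2$. Both tasks reduce to a single exceedance on a single machine. On the Pareto scale, the ratio of this exceedance to the machine's own threshold has a fixed law. The second order condition is therefore needed only pointwise, together with a crude dominating function that we derive directly.

Several earlier works are close to ours. Qi (2010) studies the same statistic, with $d$ fixed, for data observed in blocks. Daouia et al. (2024) treat general weights, handle bounded and unbounded $d_j$ together, and correct the variance for unequal $d_j$. Chen et al. (2021) obtain the oracle property through tail empirical processes, and Chen et al. (2022b) refine the expansion under a third order condition with $\rho<0$. Our step-by-step comparison above is with the original proof only.

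The ingredients also have precedents. Conditioning on the threshold to find the moments of one Hill estimator appears in Segers (2002) and, under a von Mises condition, in Boucheron and Thomas (2015). Wager (2014) uses moments of the Hill estimator with $d=1$, under a condition on the lower tail. Bobbia et al. (2021) couple one Hill estimator with its Pareto counterpart, and the conclusion of our Lemma 4.1 is contained in their results. We prove that lemma by the overlapping sets device of Csiszár and Erdős; see Bingham et al. (1987), Section 1.2. The Pareto representation, the beta moments and the removal of low thresholds are shared with Chen et al. (2022a), and are also proved below. What we contribute is the short route from these elementary facts to the full theorem.

Section 2 states the results for identically distributed data, and Section 3 lets the distribution vary between machines. Section 4 contains all proofs.

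## 2 Main Results: IID Observations

Here the observations are independent with common distribution function $F$. The two conditions below are those of Chen et al. (2022a), whose results we cite by their numbers in the preprint version.

**Condition A.** As $n\to\infty$, both $k$ and $m$ tend to infinity, and $(\log k)/m\to0$.

**Condition B.** For some $\rho\le0$ and some $A\in RV(\rho)$ with $A(t)\to0$,
$$
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\psi(x)\quad\text{for each }x>0,\qquad\text{where }\psi(x)=\int_1^xu^{\rho-1}\,du .
$$

The bias is expressed through
$$
g(d,m,\rho)=\frac1{1-\rho}\Big(\frac md\Big)^{-\rho}\frac{\Gamma(m+1)\Gamma(d-\rho+1)}{\Gamma(m-\rho+1)\Gamma(d+1)} .
$$

### 2.1 Homogeneous case where $d$ is fixed or intermediate

The main theorem contains Theorems 2.2 and 2.6 of Chen et al. (2022a).

**Theorem 2.1.** Assume **Conditions A** and **B**. Let all $d_j$ equal $d$, where $d=d(n)$ is any sequence of positive integers with $d/m\to0$ and $\sqrt{kd}\,A(m/d)=O(1)$. Then
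$$
\sqrt{kd}\,\big(\hat\gamma_{DH}-\gamma-A(m/d)\,g(d,m,\rho)\big)\xrightarrow{d}N(0,\gamma^2). \tag{2.1}
$$

**Remark 2.1.** If $d\to\infty$, then $g(d,m,\rho)\to1/(1-\rho)$, and the requirement $k\to\infty$ can be dropped, as Chen et al. (2022a) also observe. The case $k=1$ is the classical limit theorem for the Hill estimator.

### 2.2 Heterogeneous case with bounded $d_j$

Put
$$
\bar d=\frac1k\sum_{j=1}^kd_j,\qquad v_n=\frac1k\sum_{j=1}^k\frac{\bar d}{d_j}.
$$

**Theorem 2.2.** Assume **Conditions A** and **B**. Let $1\le d_j\le d_{\max}$ for a constant $d_{\max}$, and let $\sqrt{k\bar d}\,A(m/\bar d)=O(1)$. Then
$$
\sqrt{\frac{k\bar d}{v_n}}\left(\hat\gamma_{DH}-\gamma-A(m/\bar d)\,\frac1k\sum_{j=1}^k\Big(\frac{\bar d}{d_j}\Big)^{\rho}g(d_j,m,\rho)\right)\xrightarrow{d}N(0,\gamma^2). \tag{2.2}
$$

**Remark 2.2.** Theorem 2.4 of Chen et al. (2022a) is stated without $v_n$. Daouia et al. (2024) point out that this variance is incorrect. For instance, $v_n=9/8$ if half of the machines use one ratio and the others use two.

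### 2.3 The oracle property

Suppose that $\bar d/m\to0$ and $\sqrt{k\bar d}\,A(m/\bar d)\to\lambda\in\mathbb R$. By Remark 2.1, the Hill estimator $\hat\gamma_H$ based on $k\bar d$ ratios from the merged data satisfies
$$
\sqrt{k\bar d}\,(\hat\gamma_H-\gamma)\xrightarrow{d}N\Big(\frac{\lambda}{1-\rho},\gamma^2\Big).
$$
The oracle property means that the same relation holds for $\hat\gamma_{DH}$. In the setting of Theorem 2.1 with $d\to\infty$, it follows at once from Remark 2.1. For bounded $d_j$ we have the following criterion.

**Corollary 2.1.** In the setting of Theorem 2.2, let $\sqrt{k\bar d}\,A(m/\bar d)\to\lambda\in\mathbb R$. The oracle property holds if and only if $v_n\to1$ and $\lambda\rho=0$.

When the $d_j$ are equal, $v_n=1$, and we recover Corollary 2.1 of Chen et al. (2022a).

## 3 Non Identically Distributed Case

Now let the observations be independent, with distribution function $F_{k,j}$ and tail quantile function $U_{k,j}$ on machine $j$. The following conditions are again taken from Chen et al. (2022a), who adapt the heteroscedastic model of Einmahl et al. (2016).

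**Condition C.** The function $F$ is continuous, and $(1-F_{k,j}(x))/(1-F(x))\to c_{k,j}$ as $x\to\infty$, uniformly in $k$ and $j$. All the constants $c_{k,j}$ lie in one compact subset of $(0,\infty)$.

**Condition D.** For some $\tilde\rho\le0$ and some $A_1\in RV(\tilde\rho)$ with $A_1(t)\to0$,
$$
\sup_{k,j}\left|\frac{U_{k,j}(t)}{U(t)}-c_{k,j}^\gamma\right|=O(|A_1(t)|),\qquad t\to\infty .
$$

The next result contains their Theorem 3.2 and the extensions in their Remark 3.1, with the variance corrected as above.

**Theorem 3.1.** Assume **Conditions A–D** and $\sqrt{k\bar d}\,A_1(m/\bar d)\to0$. If the $d_j$ meet the requirements of Theorem 2.1, including the rate condition on $A$, then (2.1) holds. If they meet those of Theorem 2.2, then (2.2) holds.

## 4 Proofs

### 4.1 Preliminary

Potter's bound (de Haan and Ferreira (2006), Proposition B.1.9) states that if $f\in RV(\alpha)$ and $0<\varepsilon<1$, then
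$$
(1-\varepsilon)\min(x^{\alpha-\varepsilon},x^{\alpha+\varepsilon})\le\frac{f(tx)}{f(t)}\le(1+\varepsilon)\max(x^{\alpha-\varepsilon},x^{\alpha+\varepsilon})
$$
whenever $t$ and $tx$ exceed a level depending on $f$ and $\varepsilon$. In particular, $f(tx)/f(t)\to x^\alpha$ locally uniformly in $x>0$. If $\alpha\le0$ and $p\ge1-\alpha$ is an integer, then for all large $t$ and $tx$,
$$
|f(tx)|\le2\max(x^{1/4},x^{-p})\,|f(t)|. \tag{4.1}
$$

Where $U(t)>0$, set $L(t)=\log U(t)-\gamma\log t$. This function is measurable because $U$ is monotone. Taking logarithms in **Condition B** gives
$$
\frac{L(tx)-L(t)}{A(t)}\to\psi(x)\qquad\text{for each }x>0. \tag{4.2}
$$
A Pareto(1) variable is one with density $x^{-2}$ on $(1,\infty)$. The first lemma concerns one exceedance of a deterministic level.

**Lemma 4.1.** Assume **Condition B** and let $Z$ be Pareto(1). As $t\to\infty$,
$$
b(t):=\mathbb E[L(tZ)-L(t)]\sim\frac{A(t)}{1-\rho},\qquad \mathbb E\big[(L(tZ)-L(t))^2\big]=O(A^2(t)).
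$$

*Proof of Lemma 4.1.* Let $B_t=\{u\in[t,4t]:|L(u)-L(t)|>2|A(t)|\}$. On $[1,4]$ we have $0\le\psi\le\log4<2$. By (4.2) and bounded convergence, $B_t$ therefore has Lebesgue measure less than $t/2$ for all large $t$. For $s\in[t,2t]$, the set $B_t\cup B_s$ then has measure less than $3t/2$, so it misses some $u\in[2t,4t]$. Comparing both $L(s)$ and $L(t)$ with $L(u)$ gives
$$
|L(s)-L(t)|\le2|A(s)|+2|A(t)|,\qquad t\le s\le2t .
$$

For $x\ge1$, pass from $t$ to $tx$ in at most $1+\log_2x$ such steps. By (4.1), $|A|\le2x^{1/4}|A(t)|$ on $[t,tx]$. Hence, for all large $t$,
$$
\left|\frac{L(tx)-L(t)}{A(t)}\right|\le8(1+\log_2x)\,x^{1/4},\qquad x\ge1 .
$$
The right side is square integrable against $x^{-2}dx$, which proves the second claim. The first follows from (4.2) by dominated convergence, since $\mathbb E\psi(Z)=\int_1^\infty u^{\rho-1}\,\mathbb P(Z>u)\,du=1/(1-\rho)$. $\square$

The second lemma collects exact facts about a Pareto sample. Part (i) is a form of the representation of Rényi (1953).

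**Lemma 4.2.** Let $T$ be the $(d+1)$th largest of $m$ independent Pareto(1) variables, where $1\le d<m$. Write the $d$ larger ones, in their order of occurrence, as $TW_1,\dots,TW_d$, and put $Y=dT/m$.

(i) The variables $W_1,\dots,W_d$ are i.i.d. Pareto(1) and independent of $T$.

(ii) We have $\mathbb EY=1$ and $\mathbb EY^\rho=(1-\rho)g(d,m,\rho)$. For each positive integer $q$,
$$
\mathbb EY^{-q}=\prod_{i=1}^q\frac{1+i/d}{1+i/m}\le(q+1)!\,.
$$

(iii) For $t_0\ge1$, $\ \mathbb P(T<t_0)\le2^de^{-m/(2t_0)}$.

*Proof of Lemma 4.2.* The density of $(T,W_1,\dots,W_d)$ at $(u,w_1,\dots,w_d)\in(1,\infty)^{d+1}$ is
$$
\frac{m!}{d!\,(m-d-1)!}\,(1-1/u)^{m-d-1}u^{-d-2}\prod_{i=1}^dw_i^{-2}.
$$
This proves (i) and shows that $1/T$ is Beta$(d+1,m-d)$. Thus
$$
\mathbb ET^r=\frac{\Gamma(m+1)\Gamma(d-r+1)}{\Gamma(m-r+1)\Gamma(d+1)},\qquad r\le1,
$$
and the choices $r=1,\rho,-q$ give (ii). Finally, the number $N$ of sample points in $[t_0,\infty)$ is Binomial$(m,1/t_0)$, so
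$$
\mathbb P(T<t_0)=\mathbb P(N\le d)\le2^d\,\mathbb E2^{-N}=2^d\big(1-1/(2t_0)\big)^m,
$$
which gives (iii). $\square$

### 4.2 Proofs for Section 2

*Proof of Theorem 2.1.* Put $t=m/d$, so that $t\to\infty$. Choose constants $t_0>1$ and $C$ such that $U(t_0)>0$, the bound (4.1) holds for $A$ at arguments from $t_0$ on, and
$$
\mathbb E\big[(L(uZ)-L(u))^2\big]\le CA^2(u),\qquad u\ge t_0 .
$$
We may take the observations to be $U$ applied to independent Pareto(1) variables. Let $T_j=tY_j$ and $W_{j,i}$ be the variables of Lemma 4.2 on machine $j$. Define
$$
S_j=\frac1d\sum_{i=1}^d\log W_{j,i},\qquad 
R_j=\frac1d\sum_{i=1}^d\frac{L(T_jW_{j,i})-L(T_j)}{A(t)}\quad\text{if }T_j\ge t_0,
$$
and $R_j=0$ otherwise. The probability that some $T_j<t_0$ is at most $k2^de^{-m/(2t_0)}$, which tends to zero because $\log k$ and $d$ are $o(m)$. Outside this event,
$$
\hat\gamma_j=\gamma S_j+A(t)R_j,\qquad j=1,\dots,k. \tag{4.3}
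$$

We now find two moments of $R_j$, and omit the index $j$. Bound the square of the average by the average of the squares, and condition on $T$. By (4.1) and Lemma 4.2,
$$
\mathbb ER^2\le C\,\mathbb E\left[\frac{A^2(tY)}{A^2(t)};\,T\ge t_0\right]\le4C\,\mathbb E\big[Y^{1/2}+Y^{-2p}\big]=O(1). \tag{4.4}
$$

For the mean, note that $\mathbb E[R\mid T]=b(tY)/A(t)$ on $\{T\ge t_0\}$. By Lemma 4.1 and Potter's bound, $b(ty)/A(t)\to y^\rho/(1-\rho)$ uniformly on each interval $[1/K,K]$. Since $\mathbb EY=1$ and $\mathbb EY^{-1}\le2$, the variable $Y$ lies in this interval with probability at least $1-3/K$. Hence
$$
\mathbb E[R\mid T]-\frac{Y^\rho}{1-\rho}\to0 \tag{4.5}
$$
in probability. Both terms are bounded in $L^2$, by (4.4) and $Y^{2\rho}\le1+Y^{-2p}$, so (4.5) also holds in $L^1$. Taking expectations yields
$$
\mathbb ER=g(d,m,\rho)+o(1). \tag{4.6}
$$

By (4.3), with probability tending to one the left side of (2.1) equals
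$$
\frac{\gamma}{\sqrt{kd}}\sum_{j=1}^k\sum_{i=1}^d(\log W_{j,i}-1)\;+\;\sqrt{kd}\,A(t)\left(\frac1k\sum_{j=1}^kR_j-g(d,m,\rho)\right). \tag{4.7}
$$
The $\log W_{j,i}$ are i.i.d. standard exponential, so the first term converges in distribution to $N(0,\gamma^2)$. The bracket in the second term has mean $o(1)$ by (4.6), and variance $O(1/k)$ by (4.4) and independence. Since $\sqrt{kd}\,A(t)=O(1)$, the second term tends to zero in probability. $\square$

*Proof of Remark 2.1.* Let $d\to\infty$. Given $T$, the $d$ summands of $R$ are i.i.d., so the estimate in (4.4) gives $\mathbb E\operatorname{Var}(R\mid T)=O(1/d)$. By Lemma 4.2(ii), both $\mathbb EY^{-1}$ and $\mathbb EY^{-2}$ tend to one. Thus $Y^\rho\to1$ in probability, and also in $L^1$ because it is bounded in $L^2$. Consequently $g(d,m,\rho)\to1/(1-\rho)$ and, by (4.5), $\mathbb E|R-g(d,m,\rho)|\to0$. The bracket in (4.7) therefore tends to zero in $L^1$ whether or not $k\to\infty$. The first term of (4.7) needs only $kd\to\infty$. $\square$

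*Proof of Theorem 2.2.* Define $S_j$ and $R_j$ as before, with $d_j$ in place of $d$. With probability tending to one,
$$
\hat\gamma_{DH}=\frac\gamma k\sum_{j=1}^kS_j+A(m/\bar d)\,\frac1k\sum_{j=1}^k\alpha_jR_j,\qquad 
\alpha_j=\frac{A(m/d_j)}{A(m/\bar d)}=\Big(\frac{\bar d}{d_j}\Big)^\rho+o(1),
$$
where the $o(1)$ is uniform in $j$. Because $d_j$ takes finitely many values, (4.4) and (4.6) are uniform in $j$ as well. Chebyshev's inequality gives
$$
\frac1k\sum_{j=1}^k\alpha_jR_j=\frac1k\sum_{j=1}^k\Big(\frac{\bar d}{d_j}\Big)^\rho g(d_j,m,\rho)+o_P(1).
$$
The $S_j$ are independent, with mean one, variance $1/d_j\ge1/d_{\max}$ and bounded third moments. Their average has variance $v_n/(k\bar d)$, where $1\le v_n\le d_{\max}$. Lyapunov's central limit theorem now yields (2.2). $\square$

*Proof of Corollary 2.1.* Let $V$ have the standard gamma distribution with shape $d+1$. For fixed $d$, the relation $\Gamma(m+1)/\Gamma(m-\rho+1)\sim m^\rho$ gives
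$$
(1-\rho)g(d,m,\rho)\to\kappa_d:=d^\rho\,\frac{\Gamma(d-\rho+1)}{\Gamma(d+1)}=\mathbb E\big[(d/V)^\rho\big].
$$
Since $\mathbb E[d/V]=1$, Jensen's inequality shows that $\kappa_d>1$ when $\rho<0$.

Put $\beta_n=k^{-1}\sum_j(\bar d/d_j)^\rho\kappa_{d_j}$. The sequences $v_n$ and $\beta_n$ are bounded. Along any subsequence on which they converge to $v$ and $\beta$, Theorem 2.2 gives
$$
\sqrt{k\bar d}\,(\hat\gamma_{DH}-\gamma)\xrightarrow{d}N\Big(\frac{\lambda\beta}{1-\rho},\gamma^2v\Big).
$$
The oracle property is therefore equivalent to $v_n\to1$ together with $\lambda(\beta_n-1)\to0$.

If $\rho=0$, then $\beta_n=1$ and the claim follows. Let $\rho<0$ and $v_n\to1$. The identity
$$
v_n-1=\frac1k\sum_{j=1}^k\frac{(d_j-\bar d)^2}{d_j\bar d}
$$
shows that $k^{-1}\sum_j|d_j-\bar d|\to0$, and hence $k^{-1}\sum_j(\bar d/d_j)^\rho\to1$. Thus $\liminf\beta_n\ge\min_{d\le d_{\max}}\kappa_d>1$, so $\lambda(\beta_n-1)\to0$ exactly when $\lambda=0$. $\square$

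### 4.3 Proofs for Section 3

*Proof of Theorem 3.1.* On machine $j$, apply $U_{k,j}$ and $U$ to the same Pareto(1) sample. Call the resulting Hill estimators $\hat\gamma_j$ and $\hat\gamma_j^0$, respectively. The results of Section 2 apply to the average of the $\hat\gamma_j^0$.

By **Conditions C** and **D**, we can enlarge $t_0$ and $C$ so that, for all $k$, $j$ and $u\ge t_0$, we have $U_{k,j}(u)>0$ and
$$
|\log U_{k,j}(u)-\log U(u)-\gamma\log c_{k,j}|\le C|A_1(u)| .
$$
Enlarge $t_0$ and $p$ further so that (4.1) also applies to $A_1$. The constant $\gamma\log c_{k,j}$ cancels in the Hill estimator. Hence, on $\{T_j\ge t_0\}$,
$$
|\hat\gamma_j-\hat\gamma_j^0|\le\frac C{d_j}\sum_{i=1}^{d_j}\big(|A_1(T_jW_{j,i})|+|A_1(T_j)|\big)
\le\frac{4C\,|A_1(m/d_j)|}{d_j}\sum_{i=1}^{d_j}\big((Y_jW_{j,i})^{1/4}+Y_j^{-p}\big).
$$
By Lemma 4.2, the last expression has mean $O(|A_1(m/d_j)|)$. In both settings this is $O(|A_1(m/\bar d)|)$, uniformly in $j$. All $T_j$ are at least $t_0$ with probability tending to one, so Markov's inequality gives
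$$
\sqrt{k\bar d}\;\frac1k\sum_{j=1}^k|\hat\gamma_j-\hat\gamma_j^0|=O_P\big(\sqrt{k\bar d}\,|A_1(m/\bar d)|\big)=o_P(1).
$$
The conclusions now follow from Theorems 2.1 and 2.2. $\square$

## References

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bobbia, B., Dombry, C., and Varron, D. (2021). The coupling method in extreme value theory. *Bernoulli*, 27(3):1824–1850. arXiv:1912.03155.

Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electronic Journal of Statistics*, 9(2):2751–2792. arXiv:1503.05077.

Chen, L., Li, D., and Zhou, C. (2021). Distributed inference for tail risk. arXiv:2108.01327.

Chen, L., Li, D., and Zhou, C. (2022a). Distributed inference for the extreme value index. *Biometrika*, 109(1):257–264. Preprint title: Distributed inference for extreme value index.

Chen, L., Li, D., and Zhou, C. (2022b). Adapting the Hill estimator to distributed inference: dealing with the bias. *Extremes*, 25(3):389–416.

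Daouia, A., Padoan, S. A., and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. *Bernoulli*, 30(2):1287–1312. Preprint: arXiv:2111.03173.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Drees, H. (1998). On smooth statistical tail functionals. *Scandinavian Journal of Statistics*, 25(1):187–210.

Einmahl, J. H. J., de Haan, L., and Zhou, C. (2016). Statistics of heteroscedastic extremes. *Journal of the Royal Statistical Society: Series B*, 78(1):31–51.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics*, 3(5):1163–1174.

Qi, Y. (2010). On the tail index of a heavy tailed distribution. *Annals of the Institute of Statistical Mathematics*, 62(2):277–298.

Rényi, A. (1953). On the theory of order statistics. *Acta Mathematica Hungarica*, 4:191–231.

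Segers, J. (2002). Abelian and Tauberian theorems on the bias of the Hill estimator. *Scandinavian Journal of Statistics*, 29(3):461–483.

Wager, S. (2014). Subsampling extremes: from block maxima to smooth tail estimation. *Journal of Multivariate Analysis*, 130:335–353. arXiv:1204.0316.
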